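# Characterizing the Implicit Bias of Noisy Training: DP-SGD Is a Bayesian Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that differentially private stochastic gradient descent (DP-SGD), run long enough on a wide ReLU network, returns an almost uniformly random network among those that fit the training data. After each layer is rescaled, the last iterate is close in total variation to a standard Gaussian conditioned on zero training error. At any fixed depth, polynomial width and polynomially many steps suffice. No weight decay is used, and the target law does not depend on the learning rate, batch size, clipping threshold or noise multiplier. This establishes, for DP-SGD, the sampling hypothesis that Valle-Pérez, Camargo and Louis proposed to explain generalization. For unregularized Langevin diffusion we also prove an exact local limit theorem, valid for homogeneous networks of any width and any initialization. As consequences, we obtain a marginal-likelihood generalization bound for DP-SGD and show that checking whether a point is classified correctly is a nearly optimal membership attack.

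## 1 Introduction

An overparameterized classifier can fit its training set in many ways, and there are two main accounts of which fit training finds. (1) The optimizer selects a special solution: on separable data, gradient descent moves toward a stationary point of the max-margin problem (Soudry et al., 2018; Lyu & Li, 2020; Ji & Telgarsky, 2020). (2) The optimizer returns a typical solution, and typical solutions generalize. The second account rests on an assumption of Valle-Pérez et al. (2019): "Stochastic gradient descent samples the zero-error region close to uniformly."

This assumption has been tested extensively (Mingard et al., 2021). To our knowledge, it has not been proved for any gradient method that trains a deep network on the unregularized loss. We address three questions. (1) Is there such a method for which the assumption is true? (2) What replaces the max-margin bias when noise of a fixed size is added at each step, as in DP-SGD (Abadi et al., 2016)? (3) How does the answer depend on the hyperparameters?

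The usual link between noisy training and sampling is the Gibbs distribution. It is unavailable here for two reasons.

1. **No equilibrium:** Without weight decay the weights grow without bound. Ke et al. (2024) show that, under Langevin diffusion, the imbalance between the two layers of a linear network drifts at a constant rate, whatever the data.
2. **No potential:** Clipped per-example gradients need not be the gradient of any function, even for softmax regression (Song et al., 2021). A fixed learning rate and minibatches introduce further bias.

We take the accumulated noise as the leading term and measure the weights on its scale. On that scale the loss becomes a hard wall around the zero-error region. The hyperparameters change how hard the wall pushes, and we show that this does not affect the resulting law.

**Main contributions.**

1. **A sampling theorem for DP-SGD:** In Section 3 we bound the total variation distance between the rescaled last iterate and the Gaussian conditioned on zero training error. The theorem treats the discrete algorithm, with minibatches and per-example clipping, for any number of layers and classes.
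2. **An exact limit at every width:** In Section 4 we show that the rescaled density of Langevin diffusion becomes exactly proportional to the Gaussian on each component of the zero-error region.
3. **Generalization and membership inference:** In Section 5 we remove the sampling assumption from the bound of Valle-Pérez et al. (2019), for DP-SGD. We also identify the best membership advantage against a long run: it is a leave-one-out error, independent of the noise multiplier.

### 1.1 Related Work

Sampling the prior until the data are fit is known as *guess and check*. Its generalization was studied by Chiang et al. (2023) and Buzaglo et al. (2024). Peleg & Hein (2024) and Alexander et al. (2025) give empirical and theoretical settings where it differs from noiseless gradient methods, and Pakman et al. (2026) revisit the conflicting experiments. These works study the guess-and-check distribution without showing that a gradient method produces it.

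With weight decay, Langevin diffusion has a Gibbs law that depends on the loss and the temperature (Naveh et al., 2021). General non-convex mixing bounds are exponential in the dimension (Raginsky et al., 2017). Avidan et al. (2023) describe the infinite-width approach to equilibrium by methods of statistical physics. The closest rigorous works concern continuous-time Langevin dynamics: Harel et al. (2025) bound the generalization gap under regularization or a bounded domain, and Tsipory et al. (2026) prove global convergence for deep networks whose weights move far from initialization. We identify the law of the output, for a discrete clipped algorithm with no regularizer. HaoChen et al. (2021) showed earlier that the unregularized Gibbs measure can fail to be normalizable.

From Ke et al. (2024) we take the Langevin model of DP-SGD and the imbalance identity (3). Like them, we use bounded clipped gradients to compare two trajectories, and treat head and backbone separately. Our proof adapts the synchronous coupling of reflected diffusions (Tanaka, 1979), the perceptron margin argument (Novikoff, 1962), the stability of ReLU gradients near random weights (Allen-Zhu et al., 2019), and the Girsanov analysis of Euler schemes (Dalalyan, 2017).

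## 2 Continuous modeling of noisy training without weight decay

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\phi$ for the ReLU, and $\gamma$ for the standard Gaussian measure on the parameter space $\mathbb R^p$. Gradients are computed by backpropagation with $\phi'(0)=0$. They agree with the true gradients almost everywhere (Bolte & Pauwels, 2021).

**Model.** The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in[K]$. The network has $L\ge2$ layers and hidden width $h$. Its parameters are $\theta=(W_1,\dots,W_{L-1},V)$, and
$$a^0=x,\qquad z^l=W_la^{l-1},\qquad a^l=\sqrt{2/h}\,\phi(z^l),\qquad f(\theta;x)=Va^{L-1}\in\mathbb R^K .$$
We call $W=(W_1,\dots,W_{L-1})$ the backbone and $V$ the head. The logits are $\alpha f$, with $\alpha\ge1$ arbitrary. The choice $\alpha=1$ gives the tangent-kernel parametrization, and $\alpha=(h/2)^{(L-1)/2}$ gives the standard one.

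Let $J_i=\{(i,y):y\ne y_i\}$ and $J=\bigcup_iJ_i$. For $j=(i,y)$ the margin is $q_j(\theta)=f_{y_i}(\theta;x_i)-f_y(\theta;x_i)$, and $q_{\min}=\min_jq_j$. The cross-entropy loss is
$$\ell_i=\log\Big(1+\sum_{j\in J_i}e^{-\alpha q_j}\Big),\qquad \mathcal L=\sum_i\ell_i .$$

**Definition 2.1 (Posterior).** The zero-error region is $\Omega=\{q_{\min}>0\}$, and the posterior is $\pi=\gamma(\cdot\mid\Omega)$.

Under $\pi$, the directions of the layers are uniform on their spheres, conditioned on fitting the data.

**The algorithm.** Layer $l$ is initialized with independent $\mathcal N(0,\beta_l)$ entries, where $0\le\beta_l\le\beta$. This includes He initialization and zero initialization. DP-SGD iterates
$$\theta_{k+1}=\theta_k-\frac\eta b\sum_{i\in\mathcal B_k}\mathrm{clip}_C\big(\nabla\ell_i(\theta_k)\big)+\bar\sigma\xi_k,\qquad \bar\sigma=\frac{\eta\sigma C}{b}. \tag{1}$$
Here $\mathrm{clip}_C(g)=\min(1,C/|g|)\,g$ and the $\xi_k\sim\gamma$ are independent. Each batch $\mathcal B_k$ is drawn afresh and contains each index with probability $b/n$, where $1\le b\le n$. Both Poisson and fixed-size batches are allowed.

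The continuous model is the Langevin diffusion
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt{2\sigma^2}\,dB_t . \tag{2}$$
Its drift is locally bounded, so it has a unique strong solution up to explosion (Veretennikov, 1981). Homogeneity gives $\langle\theta,\nabla\mathcal L\rangle\ge-L|J|$, which rules out explosion and keeps second moments finite.

### 2.1 Expansion around the noise

Let $\theta^l$ be layer $l$ and $p_l$ its number of parameters. Every margin is positively homogeneous of degree one in each layer. Hence $\langle\theta^l,\nabla_{\theta^l}\mathcal L\rangle$ is the same for all $l$. For a square-integrable initialization, Itô's formula then gives
$$\frac{d}{dt}\,\mathbb E\big[|\theta_t^l|^2-|\theta_t^{l'}|^2\big]=2\sigma^2(p_l-p_{l'}). \tag{3}$$
This is the imbalance identity of Ke et al. (2024), written for deep ReLU networks.

The right side of (3) is what Brownian motion alone would give. If two layers differ in size, the weights must therefore grow on the scale $\sqrt t$. Ke et al. study short runs by expanding around the noiseless flow. For long runs, we expand around the noise.

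**Definition 2.2 (Rescaled iterate).** For $k\ge1$, let $u_k$ be $\theta_k$ with layer $l$ divided by $\sqrt{\beta_l+\bar\sigma^2k}$.

The parameters $u_k$ and $\theta_k$ define the same classifier. Without the gradient term, $u_k$ would have law $\gamma$ for every $k$.

## 3 Sampling the Zero-Error Region

In this section we state the main theorem and outline its proof.

### 3.1 Theory

Let $\Sigma^0$ be the Gram matrix of the inputs. Define $\Sigma^l=2\,\mathbb E[\phi(g)\phi(g)^\top]$ with $g\sim\mathcal N(0,\Sigma^{l-1})$.

**Assumption 3.1 (Nondegenerate inputs).** $\kappa:=\lambda_{\min}(\Sigma^{L-1})>0$.

This holds whenever no two inputs are parallel. The functions $w\mapsto\phi(w^\top x_i)$ then have kinks on distinct hyperplanes, so $\Sigma^1\succ0$, and positive definiteness passes to later layers. We assume nothing about the labels. We collect the problem parameters in
$$\Lambda=\max\{2,\ n,\ d,\ K,\ \kappa^{-1},\ \beta,\ \eta^{\pm1},\ C^{\pm1},\ \sigma^{\pm1}\}.$$

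**Theorem 3.2 (DP-SGD samples the posterior).** *Suppose Assumption 3.1 holds. There is a constant $c_L$, depending only on the depth, such that for every $\alpha\ge1$, every width $h$ and every $1\le T\le\exp(h^{1/2800})$,*
$$\mathrm{TV}\big(\mathrm{Law}(u_T),\pi\big)\le\Delta:=\Lambda^{c_L}\min(T,h)^{-1/1400}.$$

Accuracy $\delta$ is thus reached with width and running time polynomial in $\Lambda$ and $1/\delta$. By comparison, guess and check needs $1/\gamma(\Omega)$ draws on average, which is exponential in $n$ for most labelings. We have not optimized the exponents.

The bound concerns the joint law of all the weights, so it controls every statistic of the trained network. The learning rate need not be small. The noise multiplier may be any positive number, and it affects only the required width and time. The implicit bias therefore changes abruptly when noise is added: margin maximization gives way to uniform sampling.

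### 3.2 Proof overview

**A reference chain.** We replace the boundary of $\Omega$ by a steep soft wall placed slightly inside it. The resulting law $\nu$ is close to $\pi$. We discretize a Langevin diffusion that is stationary for $\nu$ and drive it with the same Gaussian noise as DP-SGD. The noise cancels in the difference of the two chains.

**The gradient steps do not separate the chains.** A clipped gradient step is a nonnegative combination of the gradients of violated or nearly violated margins. The reference chain satisfies all margins with room to spare. Near it, a wide network is almost linear. The perceptron argument then shows that the step barely increases the distance between the chains, whatever its coefficients. This is why no potential is needed.

**The wall pushes gently.** For a typical backbone, one direction in the head raises every margin at unit rate. Integration by parts along it bounds the average force of the wall, however steep the wall is.

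The distance between the chains thus grows much more slowly than the noise scale $\sqrt k$. A final stretch of noise converts this into a total variation bound. Note that we linearize around the moving reference chain, since the weights end up far from their initialization. The full proof is in Appendices A and B.

## 4 Theory without the width requirement

Theorem 3.2 needs a wide network and a finite, though exponentially long, horizon. For the diffusion (2) we can remove both conditions, at the price of a local statement with no rate.

**Assumption 4.1 (Homogeneous model).** The margins $q_j$ are locally Lipschitz, semialgebraic, and positively homogeneous of a common degree $L>0$. The set $\Omega$ is nonempty.

This covers bias-free fully connected and convolutional networks of any size that can fit the data, with ReLU, leaky ReLU or max-pooling. Let $\Omega^+$ be the interior of $\{q_{\min}\ge0\}$. It contains $\Omega$, and may also contain regions where logits are tied, such as dead ReLU networks. Being semialgebraic, it has finitely many connected components.

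**Theorem 4.2 (Exact local limit).** *Suppose Assumption 4.1 holds and $\theta_t$ follows (2) from any initial law. Put $\tau=\sqrt{2\sigma^2t}$, and let $\rho_t$ be the density of $\theta_t/\tau$ with respect to $e^{-\mathcal L(\tau u)/\sigma^2}\gamma(du)$. As $t\to\infty$, $\rho_t$ converges locally uniformly to a constant on each component of $\Omega^+$. These constants are not all zero.*

*In particular, suppose $\Omega^+$ is connected and $\mathcal K\subset\Omega$ is compact with positive volume. Then $\mathbb P(\theta_t/\tau\in\mathcal K)$ has a positive limit, and*
$$\mathrm{TV}\big(\mathrm{Law}(\theta_t/\tau\mid\theta_t/\tau\in\mathcal K),\ \pi(\cdot\mid\mathcal K)\big)\to0 .$$

So within a component, the diffusion ultimately weighs solutions by volume alone. This holds for narrow networks too, where no kernel approximation applies. The proof is in Appendix C.

## 5 Generalization and Membership Inference

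We return to the setting of Theorem 3.2. Fix the architecture and draw $n\ge2$ examples independently from a distribution. The realizable PAC-Bayes bound (Valle-Pérez et al., 2019, Corollary 1) says that, with probability $1-\delta$, the average test error under $\pi$ is at most the first term below. Test error lies in $[0,1]$, so Theorem 3.2 transfers the bound to DP-SGD.

**Corollary 5.1 (Marginal-likelihood bound).** *With probability at least $1-\delta$ over the sample, whenever the hypotheses of Theorem 3.2 hold,*
$$\mathbb E[\text{test error of }\theta_T]\le\frac{\log(1/\gamma(\Omega))+\log(2n/\delta)}{n-1}+\Delta .$$

Theorem 3.2 also shows that DP-SGD eventually fits random labels at every noise level. Without regularization, noise alone therefore cannot bound its generalization gap uniformly in time and width. This contrasts with the regularized diffusion of Harel et al. (2025).

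Next, let $\mathcal D'$ be the dataset $\mathcal D$ with one example $z$ added. Run (1) on each with the same hyperparameters, and let $\Delta$ be the larger of the two error bounds. Let $e_z$ be the probability that a draw from the posterior of $\mathcal D$ fails to classify $z$ correctly. The advantage of a test is its true positive rate minus its false positive rate.

**Corollary 5.2 (The correctness attack is nearly optimal).** *Every test for the membership of $z$ based on $\theta_T$ has advantage at most $e_z+2\Delta$. The test that answers "member" exactly when $z$ is classified correctly has advantage at least $e_z-2\Delta$.*

*Proof.* The posterior of $\mathcal D'$ is the posterior of $\mathcal D$ conditioned on classifying $z$ correctly. Their total variation distance is $e_z$, and it is attained on that event. Apply Theorem 3.2 to both datasets. ∎

The attack is that of Yeom et al. (2018). Sablayrolles et al. (2019) derived the optimality of black-box attacks from an assumed Gibbs law on the weights, and Suri et al. (2024) showed that this optimality can fail for SGD. For long runs of DP-SGD, Corollary 5.2 needs no assumption on the law of the weights.

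## 6 Conclusion and Discussion

A fixed amount of Gaussian noise per step makes clipped SGD on a wide ReLU network an approximate sampler of the zero-error region. The accumulated noise supplies the Gaussian prior, and homogeneity turns the loss into a zero-one likelihood.

**Limitations and open questions.** We make no claim about noiseless SGD. Our exponents are too weak to predict behavior at practical sizes, and we report no experiments. The runs we describe are longer than a small privacy budget allows, as they must be if arbitrary labels are fit. Both theorems need homogeneity, which excludes trainable biases beyond the first layer. It remains open whether Theorem 3.2 holds for all $T$ at a fixed width, and when the mass of $\Omega$ in Theorem 4.2 tends to one.

## A Technical results

**Conventions for Appendices A and B.** The letter $A$ denotes a number in $[1,\Lambda^c]$, where $c$ depends only on $L$. It may change from line to line. Put
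$$N=\min(T,h)^{1/1400},\qquad m=N^{-6},\qquad \varepsilon=N^{-7}.$$
Our goal is a bound $A/N$, so we may assume that $N$ exceeds any fixed power of each $A$ that occurs. Then $\log T\le\sqrt N$. Indeed, $\log T=1400\log N$ if $T\le h$, and otherwise this is the hypothesis on $T$.

An event is *rare* if its probability is at most $e^{A-N}$. A rare event stays rare under a change of measure with density at most $e^A$. A union of $AT$ rare events has probability at most $e^{-N/2}$. We write $\|u\|_*$ for the largest operator norm of a layer of $u$.

**Lemma A.1 (Typical weights).** *There are a set $\mathcal W$ of backbones and a set $\mathcal G\subset\mathbb R^p$, with complements rare under $\gamma$, such that:*

1. *On $\mathcal W$, all $|a^l(x_i)|$ lie in $[1/2,2]$, and the Gram matrix of the features $a^{L-1}(x_i)$ is at least $(\kappa/2)I$.*
2. *If $u\in\mathcal G$, $h^{-1/2}\le\omega\le1$ and $\|u'-u\|_*\le\omega\sqrt h$, then for all $j$,*
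$$|\nabla q_j(u')|\le A,\qquad |\nabla q_j(u')-\nabla q_j(u)|\le A\omega^{1/6}.$$

*Proof.* **Part 1.** Let $\hat\Sigma^l$ be the Gram matrix of the $a^l(x_i)$, and let $\mathcal T$ be the map $\Sigma^{l-1}\mapsto\Sigma^l$. Given the earlier layers, each entry of $\hat\Sigma^l$ is an average of $h$ independent subexponential variables, and $\hat\Sigma^l$ has mean $\mathcal T(\hat\Sigma^{l-1})$.

On matrices with diagonal at most $4$, the map $\mathcal T$ is $\frac12$-Hölder with constant $A$. This follows by writing $g=\Sigma^{1/2}g_0$ and using $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. Part 1 therefore holds if each layer deviates from its conditional mean by at most $1/A$. By Bernstein's inequality this fails with probability at most $Ae^{-h/A}$.

**Part 2.** Fix $j=(i,y)$. Put $v=V^\top(e_{y_i}-e_y)$ and $\Gamma^l=\mathrm{diag}(\mathbf 1\{z^l>0\})$. Backpropagation reads
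$$r^{L-1}=\sqrt{2/h}\,v,\qquad \delta^l=\Gamma^lr^l,\qquad r^{l-1}=\sqrt{2/h}\,W_l^\top\delta^l .$$
The gradients are $\nabla_{W_l}q_j=\delta^l(a^{l-1})^\top$ and $\nabla_Vq_j=(e_{y_i}-e_y)(a^{L-1})^\top$. These formulas give the balance identity $\langle\delta^l,z^l\rangle=q_j$ for every $l$. They also give
$$|\nabla q_j(u)|\le A\big(1+\|u\|_*/\sqrt h\big)^{L-1}\quad\text{for all }u. \tag{4}$$

Let $\mathcal G$ be the set where $W\in\mathcal W$ and, for all $j$ and $l$:

- (a) $\|u\|_*\le A\sqrt h$ and $|q_j|\le h^{1/4}$;
- (b) for every $t>0$, at most $h(2t+h^{-1/3})$ entries of $z^l$ lie in $[-t,t]$;
- (c) $\|r^l\|_4\le Ah^{-1/4}$.

Condition (a) follows from Gaussian tail bounds, since $q_j$ is centered Gaussian with variance at most $8$ given $W\in\mathcal W$. Condition (b) follows from the Dvoretzky–Kiefer–Wolfowitz inequality, conditionally on $a^{l-1}$.

For (c), a standard Gaussian $g\in\mathbb R^h$ has $\|g\|_4\le3h^{1/4}$ except with probability $e^{-\sqrt h/2}$. This handles $l=L-1$. For $l\ge2$, let $\Pi$ be the projection onto $a^{l-1}$. Given the earlier layers, $W_l(I-\Pi)$ is independent of $z^l$ and of the later layers, and these determine $\delta^l$. By the balance identity, $r^{l-1}$ has the conditional law of
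$$\sqrt{2/h}\,\Big(|\delta^l|\,(I-\Pi)g+\frac{q_j\,a^{l-1}}{|a^{l-1}|^2}\Big).$$
Under (a) we have $|\delta^l|\le A$. Also $|\Pi g|\le h^{1/4}$ except with probability $2e^{-\sqrt h/2}$. This gives (c). Altogether $\gamma(\mathcal G^c)\le Ae^{-h^{1/3}/A}$, which is rare.

Now take $u\in\mathcal G$ and $u'$ as in the statement, and mark quantities at $u'$ with a prime. The first bound follows from (4). Induction over the forward pass gives
$$|z'^l-z^l|\le A\omega\sqrt h,\qquad |a'^l-a^l|\le A\omega. \tag{5}$$
Let $t=\omega^{2/3}\ge h^{-1/3}$. If a unit changes its activation, then its preactivation lies in $[-t,t]$ or moves by at least $t$. By (b) and (5), at most $3ht+A\omega^2h/t^2\le Ah\omega^{2/3}$ units do so. Hölder's inequality and (c) give $|(\Gamma'^l-\Gamma^l)r^l|\le A\omega^{1/6}$. Hence
$$|\delta'^l-\delta^l|\le A\omega^{1/6}+|r'^l-r^l|,\qquad |r'^{l-1}-r^{l-1}|\le A\omega+A|\delta'^l-\delta^l| .$$
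Starting from $|r'^{L-1}-r^{L-1}|\le A\omega$, backward induction proves the second bound. ∎

**Lemma A.2 (Stability under fresh noise).** *Let $u,g\sim\gamma$ be independent. Define $u'$ layer by layer as $u'^l=(1-\vartheta_l^2)^{1/2}u^l+\vartheta_lg^l$, where $0\le\vartheta_l\le\vartheta\le1$. Outside a rare event,*
$$u,u'\in\mathcal G,\qquad \|u'-u\|_*\le A\vartheta\sqrt h,\qquad \max_j|q_j(u')-q_j(u)|\le A\vartheta\sqrt N .$$

*Proof.* Both $u$ and $u'$ have law $\gamma$. Outside a rare event, all layers of $u$ and $g$ have operator norm at most $A\sqrt h$. This proves the first two claims.

Now condition on the backbones of $u$ and $g$, and assume these satisfy the norm bounds. As in (5), $|a'^{L-1}|\le A$ and $|a'^{L-1}-a^{L-1}|\le A\vartheta$. Therefore
$$q_j(u')-q_j(u)=\langle v'-v,a'^{L-1}\rangle+\langle v,a'^{L-1}-a^{L-1}\rangle$$
is a centered Gaussian with standard deviation at most $A\vartheta$. ∎

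We now define the soft wall and its law:
$$\Psi=\sum_j\log\big(1+e^{-(q_j-4m)/\varepsilon}\big),\qquad \nu=Z^{-1}e^{-\Psi}\gamma .$$
Its gradient is
$$\nabla\Psi=-\sum_jc_j^*\nabla q_j,\qquad c_j^*=\frac{\varepsilon^{-1}}{1+e^{(q_j-4m)/\varepsilon}} .$$

**Lemma A.3 (Estimates through the head).**

1. *Both $\pi$ and $\nu$ have density at most $e^A$ with respect to $\gamma$. The event $\{q_{\min}<3m\}$ is rare under $\nu$.*
2. *For $m\le\delta\le1$ we have $\pi(q_{\min}\le\delta)\le A\delta$. Moreover $\mathrm{TV}(\nu,\pi)\le Am$.*
3. *$\mathbb E_\nu\sum_jc_j^*\le A$ and $\mathbb E_\nu|\nabla\Psi|^4\le A\varepsilon^{-4}$.*

*Proof.* For $W\in\mathcal W$, let $F\in\mathbb R^{h\times n}$ hold the features and $Y\in\mathbb R^{K\times n}$ the one-hot labels. Let $H=Y(F^\top F)^{-1}F^\top$ be the least-squares linear probe. Then
$$q_j(W,V+sH)=q_j(W,V)+s\quad\text{for all }j,\qquad |H|^2\le2n/\kappa .$$
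Set $H=0$ when $W\notin\mathcal W$.

**Part 1.** Given $W\in\mathcal W$, we have $q_{\min}\ge-A$ with probability at least $1/2$. Shift $V$ by $sH$ with $s=A+1$. The Gaussian change of measure and Cauchy–Schwarz give
$$\tfrac14\le e^{s^2|H|^2}\gamma(q_{\min}\ge1\mid W).$$
So $\gamma(q_{\min}\ge1)\ge e^{-A}$. On this event $\Psi\le|J|$, and hence $\gamma(\Omega),Z\ge e^{-A}$. Finally, $\Psi\ge m/\varepsilon=N$ when $q_{\min}<3m$.

We record a consequence. Since $\mathbb E_\gamma e^{\langle H,V\rangle}\le e^{n/\kappa}$, Jensen's inequality gives
$$\mathbb E_\pi\langle H,V\rangle\le A,\qquad \mathbb E_\nu\langle H,V\rangle\le A. \tag{6}$$

**Part 2.** For $W\in\mathcal W$, shifting by $\delta H$ gives
$$\gamma(q_{\min}>\delta\mid W)=\mathbb E\big[\mathbf 1_\Omega\, e^{-\delta\langle H,V\rangle-\delta^2|H|^2/2}\mid W\big].$$
Using $e^{-x}\ge1-x$ and (6), we get $\pi(q_{\min}\le\delta)\le A\delta+\pi(\mathcal W^c)\le A\delta$.

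Next, $\Psi\le|J|e^{-N}$ where $q_{\min}\ge5m$, and $\Psi\ge4N$ outside $\Omega$. Therefore
$$\frac1{\gamma(\Omega)}\int|e^{-\Psi}-\mathbf 1_\Omega|\,d\gamma\le\pi(q_{\min}\le5m)+|J|e^{-N}+e^{A-4N}\le Am .$$
Normalizing gives $\mathrm{TV}(\nu,\pi)\le Am$.

**Part 3.** For $W\in\mathcal W$, the derivative of $-\Psi$ along $H$ is $\sum_jc_j^*$. Gaussian integration by parts in $V$ gives
$$\mathbb E_\nu\Big[\mathbf 1_{\mathcal W}\sum_jc_j^*\Big]=\mathbb E_\nu\langle H,V\rangle\le A .$$
The rare event $\mathcal W^c$ contributes at most $|J|\varepsilon^{-1}e^{A-N}\le1$.

On $\mathcal G$ we have $|\nabla\Psi|\le A/\varepsilon$. By (4), $\mathbb E_\gamma|\nabla\Psi|^8\le A\varepsilon^{-8}$. So by Cauchy–Schwarz, $\mathcal G^c$ contributes at most $e^A\gamma(\mathcal G^c)^{1/2}A\varepsilon^{-4}\le\varepsilon^{-4}$ to the fourth moment. ∎

## B Appendix: Sampling the zero-error region

Put $w_k=\theta_k/\bar\sigma$. Let $\tau_t$ be the diagonal operator that multiplies layer $l$ by $\tau_{t,l}=(t+\beta_l/\bar\sigma^2)^{1/2}$. Then $u_k=\tau_k^{-1}w_k$, and (1) becomes
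$$w_{k+1}=w_k+G_k+\xi_k,\qquad |G_k|\le n/\sigma\le A, \tag{7}$$
where $G_k$ is the rescaled gradient step. Set
$$k_0=\lceil N^{182}\rceil,\qquad R=N^{92},\qquad T_1=T-\lceil N^{-4}T\rceil .$$
For $t\ge k_0$ we have $\sqrt t\le\tau_{t,l}\le2\sqrt t$.

### B.1 The reference chain

Start from $u^*_{k_0}\sim\nu$, independent of all batches and noise from step $k_0$ on. With $w_k^*=\tau_ku_k^*$, define
$$w^*_{k+1}=w^*_k+P_k+\xi_k,\qquad P_k=-\tfrac12\tau_k^{-1}\nabla\Psi(u_k^*). \tag{8}$$

**Lemma B.1 (Near stationarity).** *The law of $(u_k^*)_{k_0\le k\le T}$ is within total variation $\varepsilon$ of the law of a sequence whose terms all have law $\nu$.*

*Proof.* **1. A stationary diffusion.** Start from $U_{k_0}\sim\nu$ and solve
$$dU_t=-\tfrac12\tau_t^{-2}\big(U_t+\nabla\Psi(U_t)\big)dt+\tau_t^{-1}dB_t .$$
The drift is locally bounded. In each layer, $\langle u^l,\nabla_{u^l}\Psi\rangle=-\sum_jc_j^*q_j$ is bounded below. So the solution is unique and does not explode.

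The constant curve $\nu$ solves the Fokker–Planck equation, and the drift is $\nu$-integrable. By the superposition principle (Trevisan, 2016), such a curve is the family of marginals of some solution. By uniqueness, $U_t\sim\nu$ for all $t$.

The process $\tau_tU_t$ has drift $-\frac12\tau_t^{-1}\nabla\Psi(U_t)$ and unit noise, so (8) is its Euler scheme. By Girsanov's theorem, the relative entropy of $(U_k)$ with respect to $(u_k^*)$ is at most
$$\frac18\sum_{k=k_0}^{T-1}\int_k^{k+1}\mathbb E\big|\tau_t^{-1}\nabla\Psi(U_t)-\tau_k^{-1}\nabla\Psi(U_k)\big|^2dt. \tag{9}$$

**2. One step.** Fix $t\in[k,k+1]$. Write $U_t=\hat U+E$, where $\hat U=\tau_t^{-1}(\tau_kU_k+B_t-B_k)$ and $E$ comes from the drift. Lemma A.3(3) gives $\mathbb E|E|^4\le A(\varepsilon k)^{-4}$. Hence
$$\mathbb P(|E|>k^{-1/2})\le A\varepsilon^{-4}k^{-2}\le AN^{-336}.$$
The pair $(U_k,\hat U)$ has density at most $e^A$ relative to the pair in Lemma A.2, with $\vartheta=k^{-1/2}\le N^{-91}$. So, outside an event of probability $AN^{-336}$,
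$$U_k\in\mathcal G,\qquad \|U_t-U_k\|_*\le N^{-90}\sqrt h,\qquad \max_j|q_j(U_t)-q_j(U_k)|\le N^{-90}.$$
Each $c_j^*$ is at most $\varepsilon^{-1}$ and is $\varepsilon^{-2}$-Lipschitz in $q_j$. Lemma A.1 then gives
$$|\nabla\Psi(U_t)-\nabla\Psi(U_k)|\le A(N^{7-15}+N^{14-90})\le AN^{-8}.$$
By Cauchy–Schwarz, the exceptional event contributes at most $A\varepsilon^{-2}N^{-168}$ to the second moment of this difference.

**3. Summation.** Since $\|\tau_t^{-1}-\tau_k^{-1}\|\le k^{-3/2}$, the integrand in (9) is at most $AN^{-16}/k$. So (9) is at most $AN^{-16}\log T\le\varepsilon^2$. Pinsker's inequality finishes the proof. ∎

### B.2 The two chains stay close

Drive (7) and (8) with the same noise, and put $D_k=w_k-w_k^*$.

**Lemma B.2 (Coupling).** *The starting point $u^*_{k_0}$ can be coupled with the first $k_0$ steps of DP-SGD so that*
$$\mathbb E\min\Big\{1,\frac{|D_{T_1}|}{\sqrt{T-T_1}}\Big\}\le\frac AN .$$

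*Proof.* **1. The start.** The vector $\bar u=\tau_{k_0}^{-1}(w_0+\sum_{k<k_0}\xi_k)$ has law $\gamma$. By (7), $|w_{k_0}-\tau_{k_0}\bar u|\le Ak_0$. The inequality of Talagrand (1996) gives $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le A$. Coupling $u^*_{k_0}$ optimally with $\bar u$, we obtain $\mathbb E|D_{k_0}|^2\le Ak_0^2$.

**2. Local linearity.** Let $S$ be the first $k\ge k_0$ at which
$$u_k^*\notin\mathcal G,\qquad\text{or}\qquad q_{\min}(u_k^*)<3m,\qquad\text{or}\qquad |D_k|>R\sqrt k .$$
Fix $k<S$ and abbreviate
$$q_j=q_j(u_k),\quad q_j^*=q_j(u_k^*),\quad g_j=\tau_k^{-1}\nabla q_j(u_k),\quad g_j^*=\tau_k^{-1}\nabla q_j(u_k^*).$$
We have $|u_k-u_k^*|\le R\le N^{-600}\sqrt h$. By Lemma A.1, each margin gradient varies by at most $AN^{-100}$ on the ball of radius $R$ around $u_k^*$. Since $AN^{-100}R\le m$,
$$\big|\langle D_k,g\rangle-(q_j-q_j^*)\big|\le m\quad\text{and}\quad |g|\le A/\sqrt k,\qquad\text{for }g\in\{g_j,g_j^*\}. \tag{10}$$
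The noise cancels in $D_k$, so
$$|D_{k+1}|^2\le|D_k|^2+\underbrace{2\langle D_k,G_k\rangle+2|G_k|^2}_{\mathrm I}+\underbrace{2|P_k|^2-2\langle D_k,P_k\rangle}_{\mathrm{II}} .$$
Let $q^-=\max(0,-\min_jq_j)$ be the worst violation at $u_k$.

**3. The gradient step.** By homogeneity, $\alpha q_j(\theta_k)=\lambda q_j$, where $\lambda=\alpha\bar\sigma^L\prod_l\tau_{k,l}\ge k/A$. For $j\in J_i$, let
$$s_j=\frac{e^{-\lambda q_j}}{1+\sum_{j'\in J_i}e^{-\lambda q_{j'}}}$$
be the softmax probability of the corresponding wrong class. Then $\nabla\ell_i(\theta_k)=-(\lambda/\bar\sigma)\sum_{j\in J_i}s_jg_j$. After clipping,
$$G_k=\sum_jc_jg_j,\qquad c_j=\mathbf 1\{i\in\mathcal B_k\}\,\zeta_is_j,\qquad \zeta_i=\frac1\sigma\min\Big\{\frac\lambda{C\bar\sigma},\ \frac1{|\sum_{j\in J_i}s_jg_j|}\Big\}. \tag{11}$$
The bound $\zeta_i\le A\lambda$ always holds, and (10) gives $\zeta_i\ge\sqrt k/A$.

By (7) and (10), $|G_k|^2\le(A/\sqrt k)\sum_jc_j\le m\sum_jc_j$. Since $q_j^*\ge3m$, (10) also gives $\langle D_k,g_j\rangle\le q_j-2m$. Hence
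$$\mathrm I\le2\sum_jc_j(q_j-m).$$
A term with $q_j>m$ is at most $A\lambda q_je^{-\lambda q_j}\le A/(\lambda m)\le m$. All other terms are nonpositive. If $q^->0$, the index with the smallest margin has $s_j\ge1/K$, and its example is in the batch with probability at least $1/n$. Writing $\mathbb E_k$ for the expectation given the past, we obtain
$$\mathbb E_k\,\mathrm I\le Am-(\sqrt k/A)\,q^- . \tag{12}$$

**4. The wall.** Here $c_j^*$ is evaluated at $u_k^*$, so $P_k=\frac12\sum_jc_j^*g_j^*$. Thus $|P_k|^2\le A/(\varepsilon^2k)\le m$. By (10),
$$-2\langle D_k,P_k\rangle\le\sum_jc_j^*(q_j^*-q_j+m)\le\sum_jc_j^*\big(6m+q^-+(q_j^*-5m)_+\big).$$
The definition of $c_j^*$ gives $c_j^*(q_j^*-5m)_+\le e^{-N}$. Also $\sum_jc_j^*\le|J|N^7\le\sqrt k/A$, so the negative term in (12) absorbs the term in $q^-$. On $\{k<S\}$ we conclude that
$$\mathbb E_k|D_{k+1}|^2\le|D_k|^2+Am\Big(1+\sum_jc_j^*\Big). \tag{13}$$

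**5. Summation.** By Lemmas A.3(3) and B.1, $\mathbb E\sum_jc_j^*(u_k^*)\le A+|J|\varepsilon^{-1}\cdot\varepsilon\le A$. Let $S'=\min(S,T_1)$. Summing (13), first directly and then after division by $k+1$, gives
$$\mathbb E|D_{S'}|^2\le Ak_0^2+AmT\le AmT,\qquad \mathbb E\frac{|D_{S'}|^2}{S'}\le Ak_0+Am\log T\le Ak_0 .$$
By Markov's inequality, the third stopping condition stops the process by time $T_1$ with probability at most $Ak_0/R^2\le AN^{-2}$. By Lemmas A.1, A.3(1) and B.1, the first two have probability at most $\varepsilon+e^{-N/2}$. Therefore
$$\mathbb E\min\Big\{1,\frac{|D_{T_1}|}{\sqrt{T-T_1}}\Big\}\le AN^{-2}+\Big(\frac{AmT}{N^{-4}T}\Big)^{1/2}\le\frac AN .\qquad∎$$

### B.3 From distance to total variation

*Proof of Theorem 3.2.* For $T_1\le k\le T$, define the continuations without drift,
$$\hat u_k=\tau_k^{-1}\Big(w_{T_1}+\sum_{T_1\le k'<k}\xi_{k'}\Big),\qquad \hat u_k^*=\tau_k^{-1}\Big(w^*_{T_1}+\sum_{T_1\le k'<k}\xi_{k'}\Big).$$
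Call $u$ *safe* if $q_{\min}(u)\ge1/N$ and all $|\nabla q_j(u)|$ obey the bound of Lemma A.1(2).

**1. Both continuations stay safe.** The law of $u^*_{T_1}$ is within $\varepsilon$ of $\nu$. By Lemma A.3(2), $q_{\min}(u^*_{T_1})\ge3/N$ except with probability $A/N$. Apply Lemma A.2 with $\vartheta=2N^{-2}$ and take a union bound over $k$. Except with probability $A/N$, every $\hat u_k^*$ lies in $\mathcal G$ and satisfies
$$q_{\min}(\hat u_k^*)\ge3/N-AN^{-3/2}\ge2/N .$$
By Lemma B.2, $|D_{T_1}|\le\sqrt{T-T_1}$ except with probability $A/N$. In that case $|\hat u_k-\hat u_k^*|\le2N^{-2}$, so $\hat u_k$ is also safe by Lemma A.1.

**2. The drift is negligible at safe points.** At a safe point, (11) gives $|G_k|\le A\lambda e^{-\lambda/N}\le e^{-N}$, because $\lambda\ge N^{181}$. Likewise,
$$|P_k|\le A\varepsilon^{-1}e^{-(1/N-4m)/\varepsilon}\le e^{-N}.$$
One step of either chain from a safe point is therefore within total variation $e^{-N}$ of a pure noise step. Coupling step by step, and writing TV for the distance between laws,
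$$\mathrm{TV}(u_T,\hat u_T)+\mathrm{TV}(u_T^*,\hat u_T^*)\le A/N+2Te^{-N}\le A/N .$$

**3. Conclusion.** Given the history at time $T_1$, the vectors $\tau_T\hat u_T$ and $\tau_T\hat u_T^*$ are Gaussian with covariance $(T-T_1)I$. Their means differ by $D_{T_1}$. Lemma B.2 gives $\mathrm{TV}(\hat u_T,\hat u_T^*)\le A/N$. Finally, Lemmas B.1 and A.3(2) give $\mathrm{TV}(u_T^*,\pi)\le\varepsilon+Am$. The triangle inequality completes the proof. ∎

## C Appendix: Theory without the width requirement

*Proof of Theorem 4.2.* Use the time $s=\log\tau\ge0$, and index the density by $s$. Let $\mu_s(u)$ be the Lebesgue density of the measure $e^{-\mathcal L(e^su)/\sigma^2}\gamma(du)$. The rescaled process solves $du=\nabla\log\mu_s(u)\,ds+\sqrt2\,dB_s$.

Its drift is locally bounded, so its density is positive, continuous and locally Sobolev (Bogachev et al., 2015). In the weak sense,
$$\partial_s(\rho_s\mu_s)=\mathrm{div}(\mu_s\nabla\rho_s). \tag{14}$$

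**1. The reference measure has finite total movement.** Fix $u$. By homogeneity, $\ell_i(e^su)$ is a convex function of $e^{Ls}$. So $e^{-\ell_i(e^su)/\sigma^2}$ is unimodal in $s$, with values in $[0,1]$. Its total variation is at most $2$, and that of the product over $i$ is at most $2n$. Hence
$$\mathcal E(s):=\int_s^\infty\!\!\int|\partial_{s'}\mu_{s'}|\,du\,ds'\le2n,\qquad\text{and so}\qquad\mathcal E(s)\to0 .$$
In particular $\mu_s$ converges in $L^1$ to some $\mu_\infty$. The limit vanishes where $q_{\min}<0$. On $\Omega^+$ we have $0\le\mathcal L\le n\log K$, so the limit is positive there. The remaining set is the boundary of a semialgebraic set, and it has measure zero.

**2. An almost monotone functional.** For $M>0$, put
$$F_M(r)=\frac{Mr}{M+r},\qquad \Phi_M(s)=\int F_M(\rho_s)\mu_s\,du .$$
The function $F_M$ is concave and bounded. It satisfies $0\le F_M-rF_M'\le M$ and $F_M'^2/|F_M''|\le M/2$. For a smooth cutoff $0\le\chi\le1$, equation (14) and Young's inequality give
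$$\frac d{ds}\int\chi^2F_M(\rho)\mu\ \ge\ \frac12\int\chi^2|F_M''(\rho)||\nabla\rho|^2\mu-M\int|\nabla\chi|^2\mu-M\int|\partial_s\mu| .$$
Integrate in time and let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. For $s_1<s_2$,
$$\Phi_M(s_2)-\Phi_M(s_1)\ge\frac12\int_{s_1}^{s_2}\!\!\int|F_M''(\rho)||\nabla\rho|^2\mu-M\mathcal E(s_1). \tag{15}$$
Since $0\le\Phi_M\le M$, it follows that $\Phi_M(s)$ converges. The double integral over $[0,\infty)$ is also finite.

**3. The density flattens.** In the original variables, the density of $\theta_t$ relative to $e^{-\mathcal L/\sigma^2}d\theta$ solves a heat equation with that weight. On the cone $\Omega^+$ the weight lies between $K^{-n/\sigma^2}$ and $1$. For such weights, nonnegative solutions satisfy the parabolic Harnack inequality and interior Hölder estimates, with constants independent of the scale (Moser, 1964; Saloff-Coste, 1992).

The total mass is one. So for each compact $\mathcal K\subset\Omega^+$, the function $\rho_s(u)$ is bounded and uniformly continuous on $[1,\infty)\times\mathcal K$. Step 2 then gives $\int_s^{s+1}\!\int_{\mathcal K}|\nabla\rho|^2\to0$. Every locally uniform limit of time shifts of $\rho$ thus has zero spatial gradient.

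Let $\Omega_k$ be the components of $\Omega^+$, and let $b_k(s)$ be the value of $\rho_s$ at a fixed point of $\Omega_k$. By the Arzelà–Ascoli theorem, $\rho_s-b_k(s)\to0$ locally uniformly on $\Omega_k$.

**4. The constants converge.** By Steps 1 and 3,
$$\Phi_M(s)=\sum_k\mu_\infty(\Omega_k)\,F_M(b_k(s))+o(1),$$
and this converges for every $M$. The functions $M\mapsto F_M(r)$, for distinct $r>0$, are linearly independent. Hence all limit points of the vector $(b_k(s))_k$ have the same set of nonzero entries, and there are finitely many limit points. The limit set of a bounded continuous curve is connected, so it is a single point.

**5. They are not all zero.** Every $\mu_s$ has mass at least $m_0=K^{-n/\sigma^2}\gamma(\Omega)>0$. Choose $s_1$ with $\mathcal E(s_1)<m_0/4$, and a ball $\mathcal O$ with $\mu_{s_1}(\mathcal O)\ge m_0/2$. By positivity and continuity, $\rho_{s_1}\ge c\mathbf 1_{\mathcal O}$ for some $c>0$.

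Let $\tilde\rho_s\mu_s$ be the evolution of the measure $\mathbf 1_{\mathcal O}\mu_{s_1}$ under the diffusion. Then $\rho_s\ge c\tilde\rho_s$ for $s\ge s_1$. Applying (15) to $\tilde\rho$ with $M=1$ gives
$$\int F_1(\tilde\rho_s)\mu_s\ge m_0/4-\mathcal E(s_1)>0 .$$
By concavity, $F_1(\rho_s)\ge\min(c,1)F_1(\tilde\rho_s)$. So $\Phi_1$ has a positive limit, and some constant is positive.

Finally, on a compact subset of $\Omega$ the weight $e^{-\mathcal L(\tau u)/\sigma^2}$ tends to one uniformly. If $\Omega^+$ is connected, the density of $\theta_t/\tau$ relative to $\gamma$ therefore tends uniformly to a single positive constant on that subset. This proves the last assertion. ∎
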